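# A Short Proof of the Achievable Measurement Rate-MSE Tradeoff for Compressive Sensing with Fixed Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract—** A vector of length $n$ with a fixed number of non-zero entries is observed through $m$ Gaussian measurements in Gaussian noise. Blasco-Serrano, Zachariah, Sundman, Thobaben, and Skoglund gave a condition on $m/\log n$ under which one can recover a smallest part of the support set carrying a prescribed fraction of the power. From it they deduced an achievable tradeoff between measurement rate and mean square error (MSE). We give a short proof of both results, with the same assumptions and the same rate threshold. The proof writes the least-squares residual of a candidate set as a squared length times a squared sine. Only boundedly many lengths occur, and the sines obey a one-line tail bound. The resulting two-sided inequality makes the analysis of support recovery deterministic, with no quantization of the unknown entries.

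**Keywords—** Compressive sensing, partial support recovery, least squares, measurement rate, MSE.

## I. INTRODUCTION

In compressive sensing, a vector $\mathbf x\in\mathbb R^n$ with $k\ll n$ non-zero entries has to be inferred from

$$\mathbf Y=\boldsymbol\Phi\mathbf x+\mathbf Z, \tag{1}$$

where $\boldsymbol\Phi$ is an $m\times n$ matrix and $\mathbf Z$ is noise. Here both are Gaussian, and $k$ stays fixed as $n$ grows.

The number of measurements needed to locate the non-zero entries has been studied in many regimes [2]–[7]. For fixed $k$, Jin, Kim, and Rao found the exact threshold on $m/\log n$ [2]. One weak entry can make this threshold very large. Blasco-Serrano *et al.* [1] therefore asked only for a smallest set of positions holding a fraction $\gamma$ of the power. They proved that such a set can be recovered above an explicit rate $r^\star$, given only an upper bound on $k$ [1, Proposition 1]. They then converted this into a tradeoff between rate and MSE [1, Proposition 3].

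### A. Contributions and Outline

We reprove this entire chain of results: partial support recovery (Section III-A), estimation from a known partial support set (Section III-B), and the tradeoff (Section III-C). Propositions 1–3 and Corollary 1 are numbered as in [1].

The probabilistic part of support recovery is a single lemma, proved in Appendix A-A. It says that a wrong column can shrink the least-squares residual by a factor of at most about $n^{2/m}$. The threshold $r^\star$ is read off from this factor. The only outside inputs are three textbook facts on chi-square variables, stated in Section II.

Section III-D, which the main proof does not need, shows that the same lemma also gives recovery under a weaker rate condition.

### B. Relation to Previous Work

The only earlier proof of these results that we know of is the one in [1], which adapts the distance decoder of [2]. Regarding the methodology, ours differs in three ways:

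- The decoder in [1] searches a net of coefficient vectors in a ball of random radius. This requires covering estimates and two coupled tolerance sequences. We fit the coefficients by least squares and use one explicit tolerance.
- The analysis in [1] controls the inner products among the active columns and the noise. It then bounds separately the probabilities for correct sets, for sets with too little power, and for sets with wrong indices, importing a large deviation lemma for the last kind. One inequality covers all three kinds here.
- To bound the MSE after a recovery error, [1, Appendix C] computes matrix moments as if the selected set were independent of $(\boldsymbol\Phi,\mathbf Z)$. The set is a function of both, so that step needs further justification. We avoid it by capping the norm of the estimate.

Regarding the ingredients, each has a precedent:

- Least-squares residuals are a standard tool for support recovery [3]–[5]. Akçakaya and Tarokh threshold them and treat missed entries as white noise [3, Lemma 3.3], as we do. They bound each residual by a chi-square tail, which does not reach $r^\star$ (see Remark 2).
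- Beta-distributed projections appear in [6], and decoding by angles appears in [8]. The closest analysis is that of Kowshik and Polyanskiy for the fading multiple access channel, who use a Beta tail bound of the same form as ours [9, Eq. (35)]. There, one conditions on the transmitted signal and the noise, and must then control a ratio of two projected residuals. Their partial decoding theorem for a fixed number of users assumes known gains [9, Theorem III.2].
- The information density method of Scarlett and Cevher [7] recovers the threshold of [2]. Its decoder knows $k$ and the distribution of the non-zero entries.
- Proposition 2 is the usual oracle calculation [1], [10]. We include it for completeness.

Our contribution is the way these ingredients are combined. We condition on the candidate columns and measure each residual against a plain Gaussian vector. The proof of Proposition 1 then never compares two candidate sets, and unknown coefficients, unknown sparsity, and ties need no separate treatment.

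## II. PRELIMINARIES

*Notation:* For $\mathcal T\subseteq\{1,\dots,n\}$, we write $\mathbf x_{\mathcal T}$ and $\boldsymbol\Phi_{\mathcal T}$ for the entries and columns indexed by $\mathcal T$. The Euclidean norm is $\|\cdot\|$, and $\dagger$ denotes the Moore–Penrose inverse. A chi-square variable with $d$ degrees of freedom is written $\chi^2_d$.

We use three standard facts. First, for $0<\epsilon<1$ [11, Example 2.11],

$$\Pr\big(|\chi^2_m/m-1|>\epsilon\big)\le 2e^{-m\epsilon^2/8}. \tag{2}$$

Second, let $2a$ and $K$ be positive integers, and let $A\sim\chi^2_{2a}$ and $A'\sim\chi^2_{2K}$ be independent. Then $A/(A+A')$ has the Beta density

$$\frac{a(a+1)\cdots(a+K-1)}{(K-1)!}\,u^{a-1}(1-u)^{K-1},\qquad 0<u<1. \tag{3}$$

Third, $\mathrm E\{1/\chi^2_d\}=1/(d-2)$ for $d>2$.

### A. System Model

The model is that of [1]. Fix $\mathbf w\in\mathbb R^k$ with $|w_1|\ge\dots\ge|w_k|>0$. The vector $\mathbf x$ carries these values, in any order, on a support set $\mathcal S$ and is zero elsewhere. In (1), the entries of $\boldsymbol\Phi$ are $\mathcal N(0,P_\Phi)$ and those of $\mathbf Z$ are $\mathcal N(0,P_Z)$. They are all independent, and $P_\Phi,P_Z>0$.

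The decoder sees $(\mathbf Y,\boldsymbol\Phi)$. It knows $P_Z$ and a fixed bound $K\ge k$, called $k_{\max}$ in [1]. It does not know $k$, $\mathbf w$, or $\mathcal S$. The number of measurements $m=m_n$ depends on $n$.

**Definition 1** (Measurement rate). $r\triangleq\liminf_{n\to\infty}m_n/\log_2 n$. ♦

The results of [1] are vacuous for $r=0$. We therefore take $r\in(0,\infty]$, with $1/\infty=0$. In particular, $m_n\to\infty$.

### B. Problem Formulation

**Definition 2** ($\gamma$-support set). Let $\gamma\in(0,1]$. Among the sets $\mathcal T$ with $\|\mathbf x_{\mathcal T}\|^2\ge\gamma\|\mathbf x\|^2$, those of least cardinality are the $\gamma$-support sets. Their common size is $\lambda$ and their union is $\mathcal U\subseteq\mathcal S$. ♦

The first task is to output a $\gamma$-support set, or the union $\mathcal U$. The second is to find an estimate $\hat{\mathbf X}$ with small

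$$\mathrm{mse}(\mathbf x)\triangleq\mathrm E\{\|\mathbf x-\hat{\mathbf X}\|^2\}.$$

Probabilities and expectations are over $\boldsymbol\Phi$ and $\mathbf Z$.

We describe a set by the power it leaves unexplained. Let

$$v(\mathcal T)\triangleq P_Z+P_\Phi\|\mathbf x_{\mathcal T^c}\|^2,\qquad \tau\triangleq P_Z+(1-\gamma)P_\Phi\|\mathbf w\|^2. \tag{4}$$

A set with $|\mathcal T|\le\lambda$ is a $\gamma$-support set if and only if $v(\mathcal T)\le\tau$. Moreover, if $|\mathcal T\cap\mathcal S|\le d$, then

$$v(\mathcal T)\ge v_d\triangleq P_Z+P_\Phi\sum_{j>d}w_j^2 .$$

## III. MAIN RESULTS

### A. Partial Support Set Recovery

In our notation, the threshold of [1, Eqs. (4)–(5)] is

$$r^\star(\mathbf w,\gamma)\triangleq\max_{1\le i\le\lambda}\frac{2i}{\log_2(v_{\lambda-i}/\tau)}. \tag{5}$$

The logarithms are positive because $\lambda$ is minimal. Hence $r^\star(\mathbf w,\gamma)<r$ is equivalent to

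$$2^{-2i/r}\,v_{\lambda-i}>\tau\qquad\text{for } i=1,\dots,\lambda. \tag{6}$$

*Support recovery map:* Let $\epsilon\triangleq m^{-1/4}$, and define the residual

$$R(\mathcal T)\triangleq\frac1m\min_{\mathbf b}\|\mathbf Y-\boldsymbol\Phi_{\mathcal T}\mathbf b\|^2,\qquad R(\emptyset)=\frac1m\|\mathbf Y\|^2. \tag{7}$$

A set with $|\mathcal T|\le K$ is *accepted* if

$$(1-\epsilon)^3R(\mathcal T)\le\hat\tau\triangleq(1-\gamma)R(\emptyset)+\gamma P_Z. \tag{8}$$

Among the accepted sets of least cardinality, let $\hat{\mathcal S}$ be the lexicographically first, and let $\hat{\mathcal U}$ be their union. Both are empty if no set is accepted.

For $m>2K$, our error bounds are expressed through

$$\delta_m\triangleq2^K\Big(2e^{-m\epsilon^2/8}+3m^Ke^{-\epsilon(m/2-K)}\Big)=O\big(e^{-\sqrt m/8}\big). \tag{9}$$

**Proposition 1.** *Fix $\gamma\in(0,1]$, $K\ge1$, and any sequence $m_n$ with measurement rate $r$. For every $\mathbf w$ with $k\le K$ and $r^\star(\mathbf w,\gamma)<r$, there is an $n_0$ such that, for all $n\ge n_0$ and every placement of $\mathbf w$ in $\mathbf x$,*

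$$\Pr\big(\hat{\mathcal S}\text{ is not a }\gamma\text{-support set}\big)\le\delta_{m_n}=o(1/m_n).$$

**Corollary 1.** *Under the same assumptions, $\Pr(\hat{\mathcal U}\ne\mathcal U)\le\delta_{m_n}$ for $n\ge n_0$.*

*Proof:* See Appendix A for both statements.

**Remark 1.** One sequence of maps serves every admissible $\mathbf w$, as [1] requires. Since $n_0$ does not depend on $\mathcal S$, the support set may also vary with $n$, or be drawn at random independently of $(\boldsymbol\Phi,\mathbf Z)$. ♦

### B. Estimation Mean Square Error

The *least-squares fit on $\mathcal T$* is the vector equal to $\boldsymbol\Phi_{\mathcal T}^\dagger\mathbf Y$ on $\mathcal T$ and to zero elsewhere.

**Proposition 2.** *Let $\mathcal T\subseteq\mathcal S$ be a deterministic set of size $l<m-1$. The least-squares fit on $\mathcal T$ has MSE*

$$M(\mathcal T)\triangleq\|\mathbf x_{\mathcal T^c}\|^2+\frac{v(\mathcal T)}{P_\Phi}\cdot\frac{l}{m-l-1}. \tag{10}$$

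*Proof:* See Appendix B.

### C. Measurement Rate-MSE Tradeoff

Let $\hat{\mathbf X}$ be the least-squares fit on $\hat{\mathcal U}$, scaled down to norm $m$ whenever its norm exceeds $m$.

**Proposition 3.** *Under the assumptions of Proposition 1, for all large $n$ and every placement of $\mathbf w$,*

$$(1-\delta_m)\|\mathbf x_{\mathcal U^c}\|^2\le\mathrm{mse}(\mathbf x)\le M(\mathcal U)+4m^2\delta_m. \tag{11}$$

*In particular, $\mathrm{mse}(\mathbf x)=\|\mathbf x_{\mathcal U^c}\|^2+O(1/m_n)$.*

*Proof:* See Appendix C.

The last assertion is the tradeoff of [1]. The upper bound in (11) exceeds the oracle value $M(\mathcal U)$ by only $o(1/m_n)$, so it also implies the explicit bound in [1, Eq. (12)].

### D. A Weaker Rate Condition

The threshold $r^\star(\mathbf w,\gamma)$ is not monotone in $\gamma$. For $w_1^2=w_2^2=1/2$ and $P_\Phi/P_Z=10$, it is about $2.63$ at $\gamma=0.45$ but about $1.16$ at $\gamma=1$ [1, Example 4]. It is remarked in [1] that a $\gamma$-support set can be extracted from a $\gamma'$-support set with $\gamma'\ge\gamma$. The decoder need not be told which $\gamma'$ to use.

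**Proposition 4.** *There is a sequence of maps, depending only on $\gamma$, $K$, and $P_Z$, for which the conclusion of Proposition 1 holds whenever $k\le K$ and $r^\star(\mathbf w,\gamma')<r$ for some $\gamma'\in[\gamma,1]$.*

*Proof:* See Appendix D.

## IV. SUMMARY AND CONCLUDING REMARKS

For Gaussian measurements and fixed sparsity, we have derived the recovery theorem and the tradeoff of [1] from one inequality on least-squares residuals. The inequality also explains the threshold. A candidate of size $\lambda$ with $i$ wrong indices leaves power at least $v_{\lambda-i}$ unexplained. Asymptotically, a lucky choice of those indices still leaves a fraction $2^{-2i/r}$ of this power. Condition (6) says that what is left exceeds the target $\tau$.

As in [1], the results concern achievability only, and the decoder uses exhaustive search.

## APPENDIX A: PROOFS FOR PARTIAL SUPPORT RECOVERY

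For $m>2K$, put $a\triangleq m/2-K$ and $\theta\triangleq n^{-1/a}$. By Definition 1, $\liminf_{n\to\infty}\theta=2^{-2/r}$.

### A. A Uniform Bound on the Residuals

**Lemma 1.** *Let $k\le K$ and $m>2K$. With probability at least $1-\delta_m$, every set with $|\mathcal T|\le K$ satisfies*

$$(1-\epsilon)^2\,\theta^{|\mathcal T\setminus\mathcal S|}\,v(\mathcal T)\le R(\mathcal T)\le(1+\epsilon)\,v(\mathcal T). \tag{12}$$

*Proof:* The vector

$$\mathbf N_{\mathcal T}\triangleq\mathbf Y-\boldsymbol\Phi_{\mathcal T}\mathbf x_{\mathcal T}=\boldsymbol\Phi_{\mathcal S\setminus\mathcal T}\,\mathbf x_{\mathcal S\setminus\mathcal T}+\mathbf Z$$

is $\mathcal N(\mathbf 0,v(\mathcal T)\mathbf I_m)$ and independent of $\boldsymbol\Phi_{\mathcal T}$. It lies at the same distance as $\mathbf Y$ from the column span of $\boldsymbol\Phi_{\mathcal T}$. Thus

$$R(\mathcal T)=\frac{\|\mathbf N_{\mathcal T}\|^2}{m}\,B_{\mathcal T}, \tag{13}$$

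where $B_{\mathcal T}\le1$ is the squared sine of the angle between $\mathbf N_{\mathcal T}$ and that span, and $B_\emptyset=1$.

*Lengths.* The vector $\mathbf N_{\mathcal T}$ depends on $\mathcal T$ only through $\mathcal S\setminus\mathcal T$, so there are at most $2^K$ such vectors. By (2), they all satisfy

$$(1-\epsilon)v(\mathcal T)\le\|\mathbf N_{\mathcal T}\|^2/m\le(1+\epsilon)v(\mathcal T),$$

except with probability at most $2^K\cdot2e^{-m\epsilon^2/8}$.

*Angles.* Condition on $\boldsymbol\Phi_{\mathcal T}$ and enlarge its span to a subspace of dimension $2K$. This can only decrease the squared sine. Since $\mathbf N_{\mathcal T}$ is an isotropic Gaussian vector, the new squared sine has the density (3), which is at most $m^Kau^{a-1}$. Hence $\Pr(B_{\mathcal T}<t)\le m^Kt^a$, and so

$$\Pr\big(B_{\mathcal T}<(1-\epsilon)\theta^{|\mathcal T\setminus\mathcal S|}\big)\le m^Ke^{-\epsilon a}\,n^{-|\mathcal T\setminus\mathcal S|}.$$

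These probabilities add up to at most $3\cdot2^Km^Ke^{-\epsilon a}$, because

$$\sum_{\mathcal T\subseteq\{1,\dots,n\}}n^{-|\mathcal T\setminus\mathcal S|}=2^k(1+1/n)^{n-k}\le3\cdot2^K.$$

Outside the two exceptional events, (13) gives (12). ∎

### B. Proof of Proposition 1 and Corollary 1

Assume (12). It suffices to show that, for large $n$, the accepted sets of size at most $\lambda$ are exactly the $\gamma$-support sets.

Since $\tau=(1-\gamma)v(\emptyset)+\gamma P_Z$, the case $\mathcal T=\emptyset$ of (12) gives

$$(1-\epsilon)^2\tau\le\hat\tau\le(1+\epsilon)\tau.$$

A $\gamma$-support set has $v(\mathcal T)\le\tau$. It is accepted, because

$$(1-\epsilon)^3R(\mathcal T)\le(1-\epsilon)^3(1+\epsilon)\tau\le(1-\epsilon)^2\tau\le\hat\tau.$$

Let $\mathcal T$ be any other set with $|\mathcal T|\le\lambda$, and let $i=|\mathcal T\setminus\mathcal S|$. Then

$$2^{-2i/r}\,v(\mathcal T)>\tau. \tag{14}$$

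For $i=0$, this says that $\mathcal T$ is not a $\gamma$-support set. For $i\ge1$, it follows from (6), since $|\mathcal T\cap\mathcal S|\le\lambda-i$.

The pair $(i,v(\mathcal T))$ ranges over a finite set that depends on neither $n$ nor $\mathcal S$. Also, $\epsilon\to0$ and $\liminf\theta=2^{-2/r}$. By (14), there is therefore a single $n_0$ such that, for $n\ge n_0$ and all these sets,

$$(1-\epsilon)^3R(\mathcal T)\ge(1-\epsilon)^5\theta^i\,v(\mathcal T)>(1+\epsilon)\tau\ge\hat\tau.$$

So none of them is accepted. ∎

**Remark 2.** The factorization (13) is what preserves the constant. The variable $mR(\mathcal T)/v(\mathcal T)$ is itself chi-square, but for $t<1$ it falls below $tm$ with probability $(te^{1-t})^{m/2}e^{o(m)}$. Reaching (5) by a union bound requires $t^{m/2}e^{o(m)}$. The excess comes from unusually short $\mathbf N_{\mathcal T}$. That event is shared by all candidates with the same $\mathcal T\cap\mathcal S$, and Lemma 1 counts it only once. ♦

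## APPENDIX B: PROOF OF PROPOSITION 2

Almost surely $\boldsymbol\Phi_{\mathcal T}$ has full column rank, so the error on $\mathcal T$ is $\boldsymbol\Phi_{\mathcal T}^\dagger\mathbf N_{\mathcal T}$. Given $\boldsymbol\Phi_{\mathcal T}$, this vector has mean zero and covariance $v(\mathcal T)(\boldsymbol\Phi_{\mathcal T}^T\boldsymbol\Phi_{\mathcal T})^{-1}$.

Each of the $l$ diagonal entries of $(\boldsymbol\Phi_{\mathcal T}^T\boldsymbol\Phi_{\mathcal T})^{-1}$ is the reciprocal of the squared distance from one column to the span of the others. That squared distance is distributed as $P_\Phi\chi^2_{m-l+1}$, so the entry has mean $1/(P_\Phi(m-l-1))$. Summing over the entries and adding the error $\|\mathbf x_{\mathcal T^c}\|^2$ outside $\mathcal T$ gives (10). ∎

## APPENDIX C: PROOF OF PROPOSITION 3

Take $n\ge n_0$ so large that $m\ge\|\mathbf w\|$. Let $\tilde{\mathbf X}$ be the least-squares fit on the deterministic set $\mathcal U$. Let $\mathbf x'$ equal $\mathbf x$ on $\mathcal U$ and zero elsewhere.

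If $\hat{\mathcal U}=\mathcal U$, then $\hat{\mathbf X}$ is the projection of $\tilde{\mathbf X}$ onto the ball of radius $m$ about the origin. The ball is convex and contains $\mathbf x'$, so $\|\mathbf x'-\hat{\mathbf X}\|\le\|\mathbf x'-\tilde{\mathbf X}\|$. Both estimates vanish outside $\mathcal U$, and hence

$$\|\mathbf x_{\mathcal U^c}\|^2\le\|\mathbf x-\hat{\mathbf X}\|^2\le\|\mathbf x-\tilde{\mathbf X}\|^2.$$

If $\hat{\mathcal U}\ne\mathcal U$, we still have $0\le\|\mathbf x-\hat{\mathbf X}\|^2\le4m^2$. By Corollary 1, this case has probability at most $\delta_m$.

Taking expectations and applying Proposition 2 to $\tilde{\mathbf X}$ gives (11). Finally, $m^2\delta_m=o(1/m)$ by (9). ∎

## APPENDIX D: PROOF OF PROPOSITION 4

We first screen the indices by testing sets against their own subsets, in the spirit of the decoder in [7]. Call a set with $|\mathcal T|\le K$ *certified* if

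$$R(\mathcal T)<(1-\epsilon)^3\theta^{|\mathcal T\setminus\mathcal D|}R(\mathcal D)\qquad\text{for every }\mathcal D\subsetneq\mathcal T.$$

Let $\mathcal V$ be the union of the certified sets. The map is that of Section III-A, with candidates restricted to subsets of $\mathcal V$.

Assume (12). If $\mathcal T\not\subseteq\mathcal S$, take $\mathcal D=\mathcal T\cap\mathcal S$. Then $v(\mathcal T)=v(\mathcal D)\ge(1-\epsilon)R(\mathcal D)$, so the lower bound in (12) shows that $\mathcal T$ is not certified. Hence $\mathcal V\subseteq\mathcal S$.

Let $\lambda'$ and $\tau'$ correspond to $\gamma'$, and let $\mathcal T'$ hold the positions of $w_1,\dots,w_{\lambda'}$. For $\mathcal D\subsetneq\mathcal T'$, put $i=|\mathcal T'\setminus\mathcal D|$. By (12), and by (6) applied to $\gamma'$, for large $n$ we have

$$R(\mathcal T')\le(1+\epsilon)\tau'<(1-\epsilon)^5\theta^iv_{\lambda'-i}\le(1-\epsilon)^3\theta^iR(\mathcal D).$$

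So $\mathcal T'$ is certified. As $\lambda'\ge\lambda$, the set $\mathcal V$ contains a $\gamma$-support set.

Now apply the argument of Appendix A-B to the subsets of $\mathcal V$. They contain no wrong indices, so only the case $i=0$ of (14) arises, and that case does not use the rate condition. The output is therefore a $\gamma$-support set. ∎

## REFERENCES

Where an arXiv number is given, theorem and equation numbers refer to that version.

[1] R. Blasco-Serrano, D. Zachariah, D. Sundman, R. Thobaben, and M. Skoglund, "A measurement rate-MSE tradeoff for compressive sensing through partial support recovery," *IEEE Trans. Signal Process.*, 2014.

[2] Y. Jin, Y.-H. Kim, and B. D. Rao, "Support recovery of sparse signals," arXiv:1003.0888.

[3] M. Akçakaya and V. Tarokh, "Shannon theoretic limits on noisy compressive sampling," *IEEE Trans. Inf. Theory*, 2010; arXiv:0711.0366.

[4] M. J. Wainwright, "Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting," *IEEE Trans. Inf. Theory*, 2009; arXiv:math/0702301.

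[5] G. Reeves and M. Gastpar, "The sampling rate-distortion tradeoff for sparsity pattern recovery in compressed sensing," *IEEE Trans. Inf. Theory*, 2012.

[6] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Necessary and sufficient conditions for sparsity pattern recovery," *IEEE Trans. Inf. Theory*, 2009; arXiv:0804.1839.

[7] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017; arXiv:1501.07440.

[8] W. Yang, G. Durisi, T. Koch, and Y. Polyanskiy, "Quasi-static multiple-antenna fading channels at finite blocklength," *IEEE Trans. Inf. Theory*, 2014.

[9] S. S. Kowshik and Y. Polyanskiy, "Fundamental limits of many-user MAC with finite payloads and fading," *IEEE Trans. Inf. Theory*, 2021; arXiv:1901.06732.

[10] G. Coluccia, A. Roumy, and E. Magli, "Exact performance analysis of the oracle receiver for compressed sensing reconstruction," in *Proc. IEEE ICASSP*, 2014.

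[11] M. J. Wainwright, *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.
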